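\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb}

\parskip=\medskipamount

\newcommand{\eq}[1]{(\ref{#1})}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\left<}
\newcommand{\ra}{\right>}

\begin{document}

\title{Parisi Matrices with Identically Distributed Blocks: Universal Level Spacings and Relation to Critical Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

We study the level spacings of $N\times N$ kinetic Parisi matrices whose blocks carry independent random values with one common law. For any law with a bounded density and a finite logarithmic moment, we prove that the typical spacing between distinct eigenvalues is of order $1/\ln N$, although the bulk of the spectrum has width of order $N$. The empirical distribution of the rescaled spacings of a single matrix converges in probability, without any unfolding, to the universal law ${\cal P}(s)=2/(1+s)^3$. The density of levels around a typical eigenvalue, as a function of the logarithm of the resolution, converges in finite--dimensional distributions to the squared modulus of a four--dimensional Brownian motion. The limiting spectral measure is singular continuous. If instead the entries on the $p$--adic tree decay with the hierarchy level $\gamma$ as $p^{-(\alpha+1)\gamma}$, with fixed $-1<\alpha<0$, the spacing distribution is that of independent levels. The law $2/(1+s)^3$ thus marks the end point of a Poisson regime.

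\end{abstract}

\maketitle

Much of the success of random matrix theory rests on the fact that the spacings between neighboring eigenvalues forget the distribution of the matrix elements. Once the spectrum is "unfolded", i.e. measured in units of the local mean spacing, one usually meets one of two pictures. Matrices with independent identically distributed (i.i.d.) entries show the Wigner--Dyson level repulsion \cite{mehta}, while systems with localized eigenvectors show the Poisson law $e^{-s}$.

Hierarchical matrices offer a natural test of this alternative. Avetisov, Bikulov and Nechaev \cite{abn} introduced the ensemble of randomized "locally constant Parisi" (LCP) matrices, which describe kinetics on an ultrametric landscape with one random barrier per basin. They took the rates on the hierarchy level $\gamma$ to be of order $p^{-(\alpha+1)\gamma}$ with $\alpha\ge0$, computed the averaged spectral density, and related the case $\alpha=0$ to directed polymers on trees. For $\alpha>1$ and bounded disorder with a bounded density, Bendikov, Grigor'yan, Molchanov and Samorodnitsky \cite{bgms} proved a Poisson limit for the number of eigenvalues of a given hierarchy level in a small window. Rates of convergence were given in \cite{bbp}. Poisson statistics holds also for the hierarchical Anderson model \cite{krit} and in the localized phase of the ultrametric ensemble \cite{vsw}.

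One member of the LCP family seems to have escaped attention, namely the counterpart of the Wigner ensemble, in which all blocks have {\em the same} distribution. This is the value $\alpha=-1$, outside the range treated in \cite{abn}. It corresponds to the fully random barriers which are mentioned there and then set aside. What is its level spacing distribution? The eigenvectors are strictly localized for every $\alpha$, so one might expect the Poisson law. We show that the answer is a different law, which has a power tail and depends neither on the distribution of the entries, nor on $p$, nor on the position in the spectrum.

The mechanism is critical branching. It is known to govern random fractals of dimension one, and the closest earlier results belong to that subject. Peres and Solomyak \cite{ps} used it to estimate the mean length of projections of a random Cantor set. Benjamini, Gurel-Gurevich and Solomyak \cite{bgs} studied a branching walk with geometrically shrinking discrete steps, and showed that at the critical ratio its limit set has zero length. Chang, Shmerkin and Suomala \cite{css} found the exact almost sure asymptotics of the Favard length of random Cantor sets, an analogue of Kolmogorov's estimate of the survival probability. These results measure how much of the line is covered. Here we determine how the points are arranged, on the scale of the spacing and jointly on the intermediate scales. The limits that appear are those found for Galton--Watson processes by Yaglom and by Lamperti and Ney \cite{lpp,ln}. Spacing laws obtained by averaging over a fluctuating level density have been proposed in "superstatistics" \cite{abul}, where the law of the density is an input. In our ensemble it is produced by the model.

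To define the ensemble, fix an integer $p\ge2$ and take the $N=p^\Gamma$ leaves of a $p$--adic tree of height $\Gamma$ as the states. An inner vertex $v$ has a height $\gamma(v)\in\{1,\dots,\Gamma\}$. A tree of height $\gamma$ has $M_\gamma=(p^\gamma-1)/(p-1)$ inner vertices, and we write $M=M_\Gamma$. If $v$ is the lowest common ancestor of the states $i\ne j$, we set
\be
T_{ij}=q_v=p^{-(\alpha+1)\gamma(v)}\,\eta_v .
\label{model}
\ee
The diagonal is chosen so that every column of $T$ sums to zero. {\em Throughout, the $\eta_v$ are i.i.d. with a bounded density $P$, and $\la\ln(1+|\eta|)\ra<\infty$}. Angular brackets denote expectation. Positivity of $\eta$ is not needed, so both the log--normal and the Gaussian entries of \cite{abn} are allowed. We abbreviate
$$
b=p^{-\alpha},\qquad m=p/b=p^{\alpha+1},\qquad c=1-p^{-1}.
$$

Let $\psi$ vanish outside the basin of $v$, be constant on each of its $p$ sub-basins, and have zero sum. In $(T\psi)_i=\sum_jT_{ij}(\psi_j-\psi_i)$, for $i$ in this basin, the basin itself contributes $-p^{\gamma(v)}q_v\psi_i$ and each ancestor $v'$ of $v$ contributes $-cp^{\gamma(v')}q_{v'}\psi_i$. For other $i$ the sum vanishes. This gives the known formula \cite{abn}: besides the trivial eigenvalue 0, the spectrum consists of the numbers $\lambda_v=-E_v$, each of multiplicity $p-1$, where
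\be
E_v=b^{\gamma(v)}\eta_v+c\sum_{v'\ {\rm above}\ v}b^{\gamma(v')}\eta_{v'} .
\label{levels}
\ee
The $M$ "levels" $E_v$ are almost surely distinct, and we count each of them once. Given a scale factor $D$, we order the $\lambda_v$ increasingly and define the spacings $s_i=D(\lambda_{(i+1)}-\lambda_{(i)})$, with $s_M=\infty$.

Our main result concerns the {\em critical regime}: $\Gamma\to\infty$, and either $\alpha=-1$ or $\alpha=\alpha_\Gamma\to-1$ at an arbitrary rate. Let $h$ be the density of $c\sum_{l\ge0}p^{-l}\eta_l$, where the $\eta_l$ are independent copies of $\eta$. The series converges because of the logarithmic moment, and $h$ is bounded. In the critical regime we put
\be
H=\int h(x)^2dx,\qquad D=\frac H2\sum_{\gamma=1}^{\Gamma}m^\gamma,\qquad
\Delta_\gamma=\frac{Hm^\gamma}{2D},\qquad \tau_\gamma=\sum_{j=1}^{\gamma}\Delta_j .
\label{scale}
\ee
Then $\tau_\Gamma=1$. Since $m\to1$, we have $D\to\infty$ and $\max_\gamma\Delta_\gamma\to0$. For $\alpha=-1$ one has simply $D=\frac12H\log_pN$ and $\tau_\gamma=\gamma/\Gamma$. If in addition the entries are Gaussian with variance $\sigma^2$, then $D=\frac{\Gamma}{4\sigma}\sqrt{\frac{p+1}{\pi(p-1)}}$.

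The spectrum seen from the level $v$ is described by the point configuration $\Xi_v$ and by the densities $y_v(r)$ at resolution $r$:
\be
\Xi_v=\sum_{v'}\delta_{D(E_v-E_{v'})},\qquad
y_v(r)=\frac{\#\{v':|E_v-E_{v'}|\le r\}}{2rD}.
\ee
Fix $0<t_1<\dots<t_n<1$. Choose radii $r_i$ within a bounded factor of $b^{\gamma_i}$, where $\tau_{\gamma_i}\to t_i$. For $\alpha=-1$ this means $r_i=N^{t_i+o(1)}$. To describe the limit, let $Y_t=\frac12|{\bf B}_t|^2$, where ${\bf B}$ is a standard Brownian motion in $\mathbb R^4$ started at 0. Note that $Y_1$ has the density $ye^{-y}$. Given $Y$, let $\Xi$ consist of a point at 0 and of a Poisson process of constant intensity $Y_1$. Point configurations carry the vague topology.

(A) {\it In the critical regime, for every bounded continuous functional $F$ and every bounded Lipschitz function $\chi$,
\be
\frac1M\sum_v\chi(b^{-\Gamma}E_v)\Big[F\big(\Xi_v,y_v(r_1),\dots,y_v(r_n)\big)-\la F(\Xi,Y_{1-t_1},\dots,Y_{1-t_n})\ra\Big]\to0
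\label{main}
\ee
in probability. The empirical distributions of one spacing and of $l$ consecutive spacings converge weakly, in probability, to the laws with densities}
\be
{\cal P}(s)=\frac{2}{(1+s)^3},\qquad
{\cal P}(s_1,\dots,s_l)=\frac{(l+1)!}{(1+s_1+\dots+s_l)^{l+2}} .
\label{law}
\ee

The weight $\chi$ in \eq{main} expresses that no unfolding is needed. The same $D$ and the same law apply in the center of the spectrum and in its sparsely populated wings.

For fixed $\alpha<0$ we can realize all $\Gamma$ on one infinite tree, by attaching the $\eta_v$ to the vertices starting from the root. Let $X=c\sum_{l\ge0}b^{-l}\eta_{v_l}$, where $v_0,v_1,\dots$ is a uniformly random ray from the root, and let $\nu$ be the law of $X$ given all the $\eta_v$. Pick $v=v_d$ on this ray, with ${\rm Prob}(d=l)=p^l/M$ for $0\le l<\Gamma$. Then $v$ is a uniform inner vertex, so the conditional law of $X'=b^{-\Gamma}E_v$ is the empirical measure $\nu_\Gamma$ of the rescaled levels. The variables $\Gamma-d$ are tight, and hence by \eq{levels}
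\be
b^\Gamma(X-X')\ \mbox{is tight as }\Gamma\to\infty .
\label{coupling}
\ee
Thus $\nu_\Gamma\to\nu$ weakly, in probability, and $\nu$ is the limiting spectral measure of a given sample.

(B) {\it For $\alpha=-1$, under the joint law of the sample and of $X$,
\be
\frac{\nu([X-r,X+r])}{(p-1)H\,r\log_p(1/r)}\to Y_1\quad\mbox{in distribution as }r\to0 .
\label{sing}
\ee
In particular, $\nu$ is almost surely singular and has no atoms, although its average has the bounded density $h$.}

(C) {\it For fixed $-1<\alpha<0$ the measure $\nu$ has almost surely a density $\varrho$. With $D=Mb^{-\Gamma}$, for every $s>0$,
\be
\frac1M\#\{i:s_i>s\}\to\int\varrho(x)\,e^{-s\varrho(x)}dx\quad\mbox{in probability},
\label{poisson}
\ee
as for independent levels drawn from $\varrho$. For fixed $\alpha<-1$ the spacings do not shrink: with $D=1$, the mean fraction of spacings below $s$ is at most ${\rm const}\cdot s$, uniformly in $\Gamma$.}

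Before the proofs, let us give the heuristic picture. A subtree of height $\gamma$ places about $p^\gamma$ levels in a window of width about $b^\gamma$. An energy lying in this window lies, on average, in $m$ of the $p$ windows of the next generation. The subtrees which "resonate" with a given energy therefore form a branching process, and it is critical at $\alpha=-1$. For most energies it dies out. When it survives, its population is of order $\Gamma$ and is exponentially distributed. Choosing the energy at an eigenvalue biases the population by its size, which turns $e^{-y}$ into $ye^{-y}$.

We begin the proofs with an exact recursion, valid for every $b>1$. For a function $f\ge0$ of bounded support, possibly taking the value $+\infty$, put $\phi=1-e^{-f}$. For a tree of height $\gamma$ define
\be
\Pi_\gamma(x)=\exp\Big\{-\sum_vf(x-E_v)\Big\},\qquad
u_\gamma(x)=1-\la\Pi_\gamma(x)\ra,\qquad
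w_\gamma(x)=\Big\langle\sum_v\phi(x-E_v)\Big\rangle ,
\ee
with $u_0=w_0=0$. The central quantity is the random variable
\be
A(f)=\frac DM\int\big(1-\Pi_\Gamma(x)\big)\,dx .
\label{A}
\ee
Its relation to the spacings is immediate. If $\phi$ is the indicator of $[0,s/D]$, the integral is the length of a union of $M$ equal intervals, so that
\be
A=\frac1M\sum_{i=1}^M\min(s,s_i).
\label{union}
\ee
This function of $s$ is concave, and its right derivative is the fraction of spacings larger than $s$.

By \eq{levels}, the levels of a tree of height $\gamma$ consist of $b^\gamma\eta$ and of the levels of $p$ independent trees of height $\gamma-1$, all shifted by $cb^\gamma\eta$. Here $\eta$ is the variable at the root. Write $u'=u_{\gamma-1}(x-cb^\gamma\eta)$ and $\phi'=\phi(x-b^\gamma\eta)$. Then
\be
u_\gamma(x)=\la1-(1-u')^p\ra+\la\phi'(1-u')^p\ra=\la\phi'\ra+p\la u'\ra-R_\gamma(x),
\label{rec}
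\ee
where
\be
R_\gamma(x)=\la\Psi(u')\ra+\la\phi'\,[1-(1-u')^p]\ra,\qquad \Psi(u)=(1-u)^p-1+pu .
\label{R}
\ee
On $[0,1]$ we have $0\le\Psi(u)\le\binom p2u^2$ and $\Psi(u)=\binom p2u^2+O(u^3)$. The function $w_\gamma$ obeys the second form of \eq{rec} with $R_\gamma$ omitted, and therefore $0\le u_\gamma\le w_\gamma$.

Let $\rho_\gamma$ be the averaged density of $b^{-\gamma}E_v$ for a uniform $v$ in a tree of height $\gamma$. Every $b^{-\gamma}E_v$ contains the root variable with the coefficient $c$ or 1, so $\rho_\gamma\le\|P\|_\infty/c$. Below, $C$ denotes constants independent of $\gamma$, of $\Gamma$, and of the depth $k$ introduced later. We obtain
\be
\|w_\gamma\|_1=M_\gamma\|\phi\|_1,\qquad
\|w_\gamma\|_\infty\le Cm^\gamma\|\phi\|_1,\qquad
\|R_\gamma\|_1\le Cp^\gamma m^\gamma\|\phi\|_1^2 ,
\label{bounds}
\ee
and, integrating \eq{rec},
\be
\|w_\gamma-u_\gamma\|_1=\sum_{j=1}^\gamma p^{\gamma-j}\|R_j\|_1\le Cp^\gamma\|\phi\|_1^2\sum_{j=1}^\gamma m^j .
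\label{loss}
\ee

Consider now the critical regime. We use the test functions
\be
f(x)=f_0(Dx)+f_1(x),\qquad f_1(x)=\sum_{i=1}^n\frac{\theta_i}{2r_iD}\,{\bf 1}_{\{|x|\le r_i\}},
\label{test}
\ee
where the numbers $\theta_i\ge0$ and the function $f_0\ge0$ of bounded support are fixed. Put
$$
\theta_0=\int(1-e^{-f_0(x)})\,dx,\qquad\Theta(t)=\theta_0+\sum_{i:\,t_i<t}\theta_i .
$$
Let $z$ be the solution of
\be
z(t)=\Theta(t)-\int_0^tz(t')^2dt',\qquad 0\le t\le1 .
\label{ode}
\ee
Thus $z$ starts from $\theta_0$, obeys $\dot z=-z^2$, and jumps by $\theta_i$ at $t_i$. By Gronwall's inequality it is the only bounded solution. Our first aim is to show that
\be
\frac{D}{M_{\Gamma-k}}\int u_{\Gamma-k}(x)\,dx\to z(1)\qquad\mbox{for every fixed }k\ge0 .
\label{mean}
\ee

Introduce the rescaled functions
\be
U_\gamma(x)=\frac{(p-1)D}{m^\gamma}\,u_\gamma(b^\gamma x),\qquad
W_\gamma(x)=\frac{(p-1)D}{m^\gamma}\,w_\gamma(b^\gamma x),\qquad
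Q_\gamma(x)=\frac{(p-1)D}{m^\gamma\Delta_\gamma}\,R_\gamma(b^\gamma x).
\ee
Since $\|\phi\|_1\le C/D$, Eq.\eq{bounds} shows that $U_\gamma$ and $W_\gamma$ are uniformly bounded in $L^1$ and in $L^\infty$, that $\|Q_\gamma\|_1\le C$, and that $u_\gamma\le C\Delta_\gamma$. We write $\hat g(\omega)=\int e^{i\omega x}g(x)dx$. The definition of $w_\gamma$ and the iteration of \eq{rec} give
\be
\hat W_\gamma(\omega)=(1-p^{-\gamma})\,D\hat\phi(b^{-\gamma}\omega)\,\hat\rho_\gamma(\omega),
\label{What}
\ee
\be
\hat U_\gamma(\omega)=\hat W_\gamma(\omega)-\sum_{j=1}^\gamma\Delta_j\,\hat Q_j(b^{j-\gamma}\omega)\prod_{l=0}^{\gamma-j-1}\hat P(cb^{-l}\omega).
\label{Uhat}
\ee
From \eq{R} we get, uniformly in $\omega$,
\be
\hat Q_j(\omega)=\frac{\hat P(c\omega)}{mH}\int U_{j-1}(x)^2e^{i\omega x/b}dx+O(\Delta_j+p^{-j}).
\label{Qhat}
\ee
The main term comes from $\binom p2u^2$, the error $O(\Delta_j)$ from the rest of $\Psi$, and the error $O(p^{-j})$ from the second term of \eq{R}.

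Call $t\in(0,1)$ {\em regular} if it differs from all $t_i$. Let $\gamma=\gamma_\Gamma$ be any sequence for which $\tau_\gamma$ tends to a regular $t$. Because the steps $\Delta_j$ are uniformly small, $\gamma\to\infty$, and $\gamma-\gamma_i\to\pm\infty$ according to the sign of $t-t_i$. We make two observations about such sequences.

First, almost everywhere convergence of $\hat U_\gamma$ or of $\hat W_\gamma$ implies convergence in $L^2$. Indeed, use the first form of \eq{rec} for $u_\gamma$ and the linear recursion for $w_\gamma$. After rescaling, the term containing $\phi'$ is $O(p^{-\gamma})$ both in $L^1$ and in $L^\infty$. The other term is the convolution of the density of $c\eta$ with a function of bounded $L^1$ norm. Its Fourier transform is thus dominated by $C|\hat P(c\omega)|$, which is square integrable. The claim follows from dominated convergence and Plancherel's theorem.

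Second, we have
\be
D\|\phi\|_1\to\Theta(1),\qquad W_\gamma\to\Theta(t)\,h\quad\mbox{in }L^2 .
\label{Wlim}
\ee
To see this, put $\phi_0(x)=1-e^{-f_0(Dx)}$. Then $|\phi-\phi_0-f_1|\le f_1(\phi_0+f_1)$, which has $L^1$ norm $o(1/D)$ because $\|f_1\|_\infty\to0$. This gives the first limit. The $i$-th term of $Df_1$ has the Fourier transform $\theta_i\sin(r_i\omega)/(r_i\omega)$. Hence $D\hat\phi(b^{-\gamma}\omega)\to\Theta(t)$ for $\omega\ne0$. Further, $\rho_\gamma$ is the density of $c\sum_{l<d}b^{-l}\eta_l+b^{-d}\eta_d$, where the depth $d$ tends to infinity in probability. Since $b\to p$ and $\sum_l(2/3)^l|\eta_l|<\infty$ almost surely, $\rho_\gamma\to h$ weakly. Now \eq{What} and the first observation give the second limit in \eq{Wlim}. The same domination shows that the product in \eq{Uhat} tends to $\hat h(\omega)$ whenever $\gamma-j\to\infty$.

We can now pass to the limit in \eq{Uhat}. Define $j(t)$ by $\tau_{j-1}<t\le\tau_j$, and put
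$$
L_\Gamma(t)=\int_0^t\hat Q_{j(t')}(0)\,dt' .
$$
These functions are uniformly Lipschitz. Consider any subsequence along which they converge uniformly to some $L$. Let $\tau_\gamma$ tend to a regular $t$, and write the sum in \eq{Uhat} as an integral over $t'\in(0,\tau_\gamma]$, with $j=j(t')$. Fix a regular $t'<t$. Then $\gamma-j\to\infty$, so $b^{j-\gamma}\omega\to0$. Moreover $U_{j-1}^2\le W_{j-1}^2$, and the latter functions converge in $L^1$ by \eq{Wlim}. The measures $U_{j-1}^2dx$ are therefore tight, and \eq{Qhat} gives $\hat Q_j(b^{j-\gamma}\omega)-\hat Q_j(0)\to0$. By bounded convergence in $t'$, the sum in \eq{Uhat} tends to $L(t)\hat h(\omega)$. The first observation yields
\be
U_\gamma\to\big(\Theta(t)-L(t)\big)\,h\quad\mbox{in }L^2 .
\ee
Substituting this in \eq{Qhat} and recalling that $H=\int h^2$, we find $\hat Q_{j(t)}(0)\to(\Theta(t)-L(t))^2$ for every regular $t$. Hence $L(t)=\int_0^t(\Theta-L)^2dt'$, i.e. $\Theta-L=z$. The limit does not depend on the subsequence, so $L_\Gamma\to\Theta-z$. Finally, \eq{Uhat} at $\omega=0$ reads
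$$
\hat U_{\Gamma-k}(0)=(1-p^{k-\Gamma})D\|\phi\|_1-L_\Gamma(\tau_{\Gamma-k})\to z(1),
$$
which proves \eq{mean}.

Next we remove the averaging over the ensemble, by a subadditivity argument of the kind used in \cite{css}. Cut the tree at a fixed depth $k$ into $p^k$ subtrees, labelled by $a$. Let $\Pi^{(a)}$ be the factor of $\Pi_\Gamma$ which comes from the subtree $a$, and put $A_a=\frac DM\int(1-\Pi^{(a)})dx$. The vertices above the cut only translate $\Pi^{(a)}$, and this does not change the integral. So the $A_a$ are i.i.d., and $0\le A_a\le Cp^{-k}$. From the inequality $1-\prod_a\pi_a\le\sum_a(1-\pi_a)$, valid for $\pi_a\in[0,1]$, we get
$$
A(f)\le S,\qquad S=\sum_aA_a+Cp^{k-\Gamma},
$$
where the last term accounts for the levels above the cut. By \eq{mean}, both sides have means tending to $z(1)$, so $\la|S-A(f)|\ra\to0$. Also ${\rm Var}\,S\le Cp^{-k}$. Since $k$ is arbitrary,
\be
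A(f)\to z(1)\quad\mbox{in probability}.
\label{Alim}
\ee
In the case \eq{union} the limit is $s/(1+s)$. Convergence of concave functions to a differentiable limit implies convergence of their derivatives. So the fraction of spacings above $s$ tends to $(1+s)^{-2}$, which is already the first formula in \eq{law}.

To obtain the rest of (A) we must look at the spectrum from a level, rather than from an arbitrary point $x$. Let $f_0$ be finite and continuous. The empirical Laplace functional of $(\Xi_v,y_v(r_1),\dots,y_v(r_n))$ is
$$
G(f)=\frac1M\sum_v\Pi_\Gamma(E_v)=\frac1M\sum_v\exp\Big\{-\int f_0\,d\Xi_v-\sum_i\theta_iy_v(r_i)\Big\}.
$$
We claim that
\be
G(f)\to G_\infty=\exp\Big\{-f_0(0)-2\int_0^1z(t)\,dt\Big\}\quad\mbox{in probability}.
\label{Glim}
\ee
Fix $0<\varepsilon<1$ and let $g$ be the uniform density on $[-\varepsilon,\varepsilon]$. Put $g_D(x)=g(Dx)$ and $K(x)=\sum_vg_D(x-E_v)$, so that $\frac DM\int K\,dx=1$. Consider the smoothed functional
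$$
G_\varepsilon(f)=\frac DM\int\Pi_\Gamma(x)K(x)\,dx=\frac1M\sum_v\int g(x)\,\Pi_\Gamma(E_v+x/D)\,dx .
$$
For $\kappa>0$ we have $A(f+\kappa g_D)-A(f)=\frac DM\int\Pi_\Gamma(1-e^{-\kappa K})dx$. As $0\le\Pi_\Gamma\le1$, it follows that
\be
0\le G_\varepsilon(f)-\frac{A(f+\kappa g_D)-A(f)}{\kappa}\le1-\frac{A(\kappa g_D)}{\kappa}.
\label{diff}
\ee
By \eq{Alim}, the limit of the right--hand side as $\Gamma\to\infty$ is $O(\kappa)$. Adding $\kappa g$ to $f_0$ increases $\theta_0$ by $\kappa\int ge^{-f_0}dx+O(\kappa^2)$, and linearization of \eq{ode} gives $\partial z(1)/\partial\theta_0=\exp\{-2\int_0^1z\,dt\}$. Letting $\Gamma\to\infty$ and then $\kappa\to0$ in \eq{diff}, we conclude that
\be
G_\varepsilon(f)\to\exp\Big\{-2\int_0^1z\,dt\Big\}\int g\,e^{-f_0}dx\quad\mbox{in probability}.
\label{Geps}
\ee
Now define $f^\pm$ as in \eq{test}, with $f_0(x)$ replaced by its maximum or minimum over $[x-\varepsilon,x+\varepsilon]$, and with all $r_i$ and $\theta_i$ ($i\ge1$) multiplied by $1\pm\varepsilon$. Once $r_iD\ge1$, we have $f^-(x+x')\le f(x)\le f^+(x+x')$ for $|x'|\le\varepsilon/D$. Therefore $G_\varepsilon(f^+)\le G(f)\le G_\varepsilon(f^-)$. Applying \eq{Geps} to $f^\pm$ and letting $\varepsilon\to0$, we arrive at \eq{Glim}.

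It remains to recognize $G_\infty$. A Gaussian integral in $\mathbb R^4$ gives
\be
\la e^{-\theta Y_{t+t'}}\,\big|\,{\bf B}_t\ra=\frac1{(1+\theta t')^2}\exp\Big\{-\frac{\theta}{1+\theta t'}\,Y_t\Big\}.
\label{gauss}
\ee
Here $\theta/(1+\theta t')$ is the solution of $\dot z=-z^2$ started from $\theta$, and the prefactor equals $\exp\{-2\int_0^{t'}z\}$. Apply \eq{gauss} successively between the times $1,\,1-t_1,\dots,1-t_n,\,0$. This yields
$$
G_\infty=e^{-f_0(0)}\Big\langle\exp\Big\{-\theta_0Y_1-\sum_i\theta_iY_{1-t_i}\Big\}\Big\rangle ,
$$
which is the Laplace functional of $(\Xi,Y_{1-t_1},\dots,Y_{1-t_n})$.

Random measures converge in distribution to a given limit if their Laplace functionals converge to that of the limit, for all continuous nonnegative test functions of compact support \cite{kall}. We apply this with the $y_v(r_i)$ regarded as masses at $n$ additional isolated points. Suppose that, along a subsequence, the empirical mean of $F$ exceeds its claimed limit by a fixed amount on events of probability bounded away from zero. Draw the matrix conditionally on these events, and draw $v$ uniformly. By \eq{Glim} the Laplace functionals still converge to $G_\infty$. So the mean of $F$ converges to the claimed limit, a contradiction. The same applies to $-F$. This proves \eq{main} for $\chi=1$, and also for bounded $F$ which are continuous almost surely with respect to the limit. On configurations containing 0, the first $l$ spacings to the right of 0 have this continuity property. Their limiting density is $\int_0^\infty y^le^{-y(s_1+\dots+s_l)}\,ye^{-y}dy$, which is \eq{law}.

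To insert the weight $\chi$, cut the tree again at depth $k$. Since \eq{mean} holds for all $k$, the derivation of \eq{Glim} applies to each subtree taken alone. So the average of $\Pi^{(a)}(E_v)$ over $v$ in the subtree $a$ tends to $G_\infty$. The average of $\Pi_\Gamma(E_v)$ over the same $v$ is not larger, because $\Pi_\Gamma\le\Pi^{(a)}$. The arithmetic mean of the latter $p^k$ averages tends to $G_\infty$ by \eq{Glim}, and hence each of them does. Thus \eq{main} with $\chi=1$ holds when the outer sum is restricted to any one subtree. Within the subtree $a$,
\be
b^{-\Gamma}E_v=x_a+b^{-k}\zeta_v ,
\label{split}
\ee
where $x_a$ is the contribution of the vertices above the cut, and $\zeta_v$ has, for uniform $v$, the density $\rho_{\Gamma-k}$. These densities are tight. Replacing $\chi(b^{-\Gamma}E_v)$ by $\chi(x_a)$ in \eq{main} therefore causes a mean error which vanishes as $\Gamma\to\infty$ and then $k\to\infty$. This completes the proof of (A).

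We turn to (B). Write $I(x,r)=[x-r,x+r]$ and choose $\Gamma=\lfloor2\log_p(1/r)\rfloor$, so that $rN=N^{1/2+o(1)}$. For fixed $\beta>0$ we have $\nu_\Gamma(I(X',\beta r))=2\beta rND\,y_v(\beta rN)/M$. Since $2Y_{1/2}$ has the law of $Y_1$, statement (A) gives
\be
\frac{\nu_\Gamma(I(X',\beta r))}{(p-1)H\,r\log_p(1/r)}\to\beta Y_1\quad\mbox{in distribution}.
\label{finite}
\ee
To replace $\nu_\Gamma$ by $\nu$ we use the inequality, valid for all finite measures $\mu,\mu'$ on the line,
\be
\int\frac{\mu'(I(x,r))}{\mu(I(x,r))}\,\mu(dx)=\int\mu'(dx')\int_{I(x',r)}\frac{\mu(dx)}{\mu(I(x,r))}\le2\mu'(\mathbb R).
\label{ratio}
\ee
It holds because each half of $I(x',r)$ is contained in $I(x,r)$ for every $x$ in that half. By \eq{coupling}, the event $|X-X'|>\varepsilon r$ has probability tending to zero. Apply \eq{ratio} with $\mu=\nu$, and with $\mu'$ the part of $\nu$ contributed by this event. Do the same for $\nu_\Gamma$ at the radius $(1-2\varepsilon)r$. By Markov's inequality, with probability tending to one these parts make up at most a fraction $\varepsilon$ of the mass of the corresponding intervals around $X$ and $X'$, and also $|X-X'|\le\varepsilon r$. In that case
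$$
(1-\varepsilon)\,\nu_\Gamma\big(I(X',(1-2\varepsilon)r)\big)\le\nu\big(I(X,r)\big)\le\frac{\nu_\Gamma\big(I(X',(1+2\varepsilon)r)\big)}{1-\varepsilon}.
$$
Together with \eq{finite} this proves \eq{sing}. In particular $\nu(I(X,r))\to0$ in probability, which excludes atoms. Also $\nu(I(X,r))/r\to\infty$ in probability. By Lebesgue's differentiation theorem this excludes an absolutely continuous part.

Finally we prove (C). For $\alpha<-1$ take $D=1$ and let $\phi$ be the indicator of $[0,2s]$. Since $m<1$, Eq.\eq{loss} gives $2s-\la A\ra\le Cs^2$. By \eq{union}, $2s-A$ is at least $s$ times the fraction of spacings below $s$, and the claim follows.

Let now $-1<\alpha<0$, so that $b>1$ and $m>1$. The absolute continuity of $\nu$ is a standard second moment fact (compare \cite{bgs}), which we need in the following form. Let $h_b$ be the averaged density of $X$. Given the variables above the depth $k$, the conditional mean of $\nu$ has the density
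$$
\varrho_k(x)=p^{-k}\sum_ab^k\,h_b\big(b^k(x-x_a)\big),
$$
with $x_a$ as in \eq{split}. The difference $\varrho_{k+1}-\varrho_k$ is a sum of $p^k$ conditionally independent centered functions, each of squared $L^2$ norm at most $Cp^{-2k}b^k$. Hence $\la\|\varrho_{k+1}-\varrho_k\|_2^2\ra\le Cm^{-k}$, and $\varrho_k$ converges in mean square to some $\varrho$. Since $\la\varrho_k\ra=h_b$ controls the tails, also $\la\|\varrho_k-\varrho\|_1\ra\to0$. By martingale convergence, $\varrho$ is the density of $\nu$.

Take $D=Mb^{-\Gamma}$, which is of order $m^\Gamma$, and let $\phi$ be the indicator of $[0,s/D]$. The levels above the cut contribute $o(1)$ to $A$, and we discard them. Condition on the variables above the cut. Resampling one subtree changes $A$ by at most $sp^{-k}$, so by the Efron--Stein inequality the conditional variance is at most $s^2p^{-k}$. The conditional mean is
\be
\int\Big[1-\prod_a\Big(1-u_{\Gamma-k}\big(b^\Gamma(x-x_a)\big)\Big)\Big]dx .
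\ee
By \eq{bounds} and \eq{loss}, replacing every factor $1-u_{\Gamma-k}$ by $e^{-w_{\Gamma-k}}$ changes it by at most
$$
p^kb^{-\Gamma}\Big(\|w_{\Gamma-k}-u_{\Gamma-k}\|_1+\|w_{\Gamma-k}\|_1\|w_{\Gamma-k}\|_\infty\Big)\le Cm^{-k}.
$$
Up to $O(p^{-\gamma})$ in $L^1$, the density $\rho_\gamma$ is the convolution of the density of $c\eta$ with a weakly convergent sequence of laws, so $\rho_\gamma\to h_b$ in $L^1$. Consequently $\sum_aw_{\Gamma-k}(b^\Gamma(x-x_a))\to s\varrho_k(x)$ in $L^1$. Letting $\Gamma\to\infty$ and then $k\to\infty$, we get $A\to\int(1-e^{-s\varrho})dx$ in probability. Differentiation in $s$, justified by the concavity of \eq{union}, gives \eq{poisson}.

The way in which the critical spectrum differs from a Poisson one deserves a comment. Near any one level the points do look Poissonian, so the ratio of two consecutive spacings has the Poisson distribution, and a test based on this ratio would detect nothing. However, the intensity $Y_1$ accumulates fluctuations from all scales. Suppose one unfolds each spacing by the density measured in the same sample, in a window of width $N^t$ with $0<t<1$. By (A), the fraction of unfolded spacings above $s$ tends to $\la e^{-sY_1/Y_{1-t}}\ra$. This is not an exponential for any such $t$, since the ratio $Y_1/Y_{1-t}$ is not constant. Note also that the eigenvectors are the same for all $\alpha$ and for all samples. The change of statistics at $\alpha=-1$ is therefore unrelated to any delocalization.

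In this letter we have found the local eigenvalue statistics of LCP matrices with identically distributed blocks, and have shown that the law of the entries survives only through the constant $H$. Some continuity of this law is necessary, since an atom makes a positive fraction of the levels coincide. We have not estimated the rate of convergence. We expect it to be slow, because the large parameter is $\ln N$. Statement (B), combined with the law of the iterated logarithm for $Y_t$, suggests that the exact Hausdorff gauge of $\nu$ is $r\ln(1/r)\ln\ln\ln(1/r)$. We leave this as a conjecture.

\end{document}
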